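\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\nb}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\est}{est}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title[The optimal sketch size for one-pass skeleton selection]
{Naming is cheaper than building: the optimal sketch size for one-pass skeleton
selection in CUR and interpolative decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

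\begin{center}
\begin{minipage}{125mm}
\textbf{Abstract:}
The indices that define an interpolative or CUR decomposition can be chosen in one pass by pivoting on a random sketch. For an $m\times n$ matrix and target rank $k$, the sketch holds on the order of $(m+n)k$ numbers, although the output is a short list of integers. We ask how many linear measurements the list itself requires. For a column skeleton whose squared Frobenius error is within $1+\eps$ of the best rank-$k$ error, the answer is
\[
\Theta\Big(k^2+\frac{(k\log n)^{3/2}+k\log^2 n}{\eps}\Big).
\]
This holds for large matrices with $m\ge n\ge(k/\eps)^4$ whenever $\eps\le1/\log(ek)$ or $k\ge\log^4n$. For the remaining $k$ and $\eps$, our bounds differ by a factor $O(\log\log n)$. The upper bound uses three two-sided Gaussian sketches and selects $O(k\log k+k/\eps)$ columns. The lower bound applies to every linear sketch, even if $\sqrt n$ columns may be selected.
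\end{minipage}
\end{center}

\section{Introduction}

Many low-rank approximations of a large matrix are built from a few of its own columns and rows. Given $A\in\R^{m\times n}$ and index sets $J$ and $I$, put $C=A(:,J)$ and $R=A(I,:)$. The column interpolative decomposition (ID) and the CUR decomposition are
\[
\begin{array}{cccc}
A&\approx&C&(C^\dagger A),\\ m\times n&&m\times|J|&|J|\times n
\end{array}
\qquad\quad
\begin{array}{ccccc}
A&\approx&C&(C^\dagger AR^\dagger)&R.\\ m\times n&&m\times|J|&|J|\times|I|&|I|\times n
\end{array}
\]
In tasks such as feature selection and sensor placement, the index sets are the desired output.

Dong and Martinsson \cite{DM} point out that in this case one pass over $A$ is enough. Their streaming algorithm accumulates a row sketch and a column sketch and pivots on each. With sketching dimension $l\ge k$, it stores $(m+n)l$ real numbers in order to return $2l$ integers. Storage of this order is unavoidable for a one-pass method that returns the factors of an approximation \cite{CW}, but that lower bound says nothing about indices. This leaves a natural question:
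\begin{center}
\emph{How small can a sketch be if it only has to name a good skeleton?}
\end{center}

We answer it with an algorithm (Theorem~\ref{thm:upper}) and a lower bound (Theorem~\ref{thm:lower}). Both are expressed through
\begin{equation}\label{eq:Phi}
\Phi(k,\eps,n)=k^2+\frac{(k\log n)^{3/2}+k\log^2n}{\eps}.
\end{equation}
In outline, the algorithm has two steps.

\vspace{2mm}
\begin{center}
\begin{minipage}{0.9\textwidth}
\textit{Sketching step:} Multiply each column of $A$ by a random heavy-tailed weight, and compress the result on both sides with Gaussian matrices.

\vspace{2mm}
\textit{Thresholding step:} Whiten the sketch, correlate it with the Gaussian vector assigned to each column, and keep the columns whose correlation is large.
\end{minipage}
\end{center}
\vspace{2mm}

The unexpected feature of \eqref{eq:Phi} is the exponent $3/2$. A skeleton needs on the order of $k/\eps$ columns, each of which has length at least $k$ after compression. One might therefore expect a cost of $k^2/\eps$, and known streaming samplers do incur it. However, a column can be detected far below the noise level at which it can be reconstructed. For large $k$, our sketch has fewer columns than the skeleton that it selects.

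Section~\ref{sec:background} fixes the model and collects tools, and Section~\ref{sec:existing} reviews earlier work. Section~\ref{sec:upper} presents and analyzes the algorithm. Section~\ref{sec:lower} proves the lower bound.

\section{Background}\label{sec:background}

\subsection{Notation}
Throughout, $n\ge2$, $1\le k\le\min\{m,n\}$, $0<\eps\le1$, and
\[
\bar\eps=\min\{\eps,\,1/\log(ek)\}.
\]
The columns of $A$ are $a_1,\dots,a_n$, its singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $A_k=U_k\Sigma_kV_k^\top$ is its rank-$k$ truncated SVD. We write $\Ec=\nb{A-A_k}_F^2$. A \emph{Gaussian matrix} has independent $N(0,1)$ entries. The symbols $\lesssim$, $\gtrsim$, $O$ and $\Theta$ hide absolute constants. We use repeatedly that $0\preceq M\preceq M'$ implies $\nb M\le\nb{M'}$ in the spectral and Frobenius norms.

\subsection{Interpolative and CUR decompositions}
Our accuracy goal for a column skeleton is
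\begin{equation}\label{eq:goal}
\nb{A-CC^\dagger A}_F^2\le(1+\eps)\,\Ec .
\end{equation}
For both decompositions, it suffices that the skeletons capture $A_k$.

\begin{lemma}\label{lem:cur}
If $\nb{A_k-CC^\dagger A_k}_F^2\le\eps\Ec$, then \eqref{eq:goal} holds. If also $\nb{A_k-A_kR^\dagger R}_F^2\le\eps\Ec$, then
\begin{equation}\label{eq:curgoal}
\nb{A-CC^\dagger AR^\dagger R}_F^2\le(1+4\eps)\,\Ec .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cur}]
Let $P=I-CC^\dagger$, $P'=I-R^\dagger R$ and $F=A-A_k$. Since $A_kF^\top=0$, we have $\nb{PA}_F^2=\nb{PA_k}_F^2+\nb{PF}_F^2$, which gives \eqref{eq:goal}.

The middle factor $C^\dagger AR^\dagger$ is optimal in the Frobenius norm. Hence the left side of \eqref{eq:curgoal} is at most $\nb{F+\Delta}_F^2$, where
\[
\Delta=A_k-(I-P)A_k(I-P')=PA_k+(I-P)A_kP'.
\]
The last two terms are orthogonal, so $\nb\Delta_F^2\le2\eps\Ec$. Moreover $\langle F,PA_k\rangle=\langle F,A_kP'\rangle=0$, and $\nb F_2\le\sigma_i$ for $i\le k$. Therefore
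\[
|\langle F,\Delta\rangle|=|\langle F,PA_kP'\rangle|
\le\sum_{i\le k}\sigma_i^2\nb{PU_k(:,i)}\,\nb{P'V_k(:,i)}
\le\nb{PA_k}_F\nb{A_kP'}_F\le\eps\Ec.\qedhere
\]
\end{proof}

\subsection{One-pass skeleton selection}
A \emph{scheme with $s$ measurements and budget $c$} draws a random seed independently of $A$. The seed determines a linear map $\Sc:\R^{m\times n}\to\R^s$. The scheme returns a set $J\subset[n]$ with $|J|\le c$, which is a measurable function of the seed and of $\Sc(A)$. It is \emph{$(k,\eps)$-accurate} if, for every $A$, \eqref{eq:goal} holds with probability at least $2/3$.

By linearity, $\Sc(A)$ can be maintained in one pass over any stream of additive updates to $A$, known as a turnstile stream. As is usual for linear sketches, we count real measurements in exact arithmetic and do not charge for the seed.

\subsection{Gaussian embeddings and concentration}
We use the following published facts. In the first three, $G$ is a $p\times q$ Gaussian matrix.
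\begin{enumerate}
\item[(F1)] \cite[Thm.~II.13]{DS} If $p\ge q$ and $t\ge0$, each of the events $\sigma_{\min}(G)<\sqrt p-\sqrt q-t$ and $\nb G_2>\sqrt p+\sqrt q+t$ has probability at most $e^{-t^2/2}$.
\item[(F2)] \cite[Prop.~10.1]{HMT} For fixed $M$, $\E\nb{GM}_2\le\sqrt p\,\nb M_2+\nb M_F$.
\item[(F3)] (From \cite[Prop.~10.4]{HMT}.) If $p\ge\max\{2q,8\}$ and $t\ge1$, then $\Prob(\sqrt p\,\nb{G^\dagger}_2\ge2et)\le t^{-p/2}$.
\item[(F4)] \cite[Lemma~1]{LM} If $g\sim N(0,M)$ and $t>0$, then $|\nb g^2-\tr M|\le2\sqrt t\,\nb M_F+2t\nb M_2$ with probability at least $1-2e^{-t}$.
\item[(F5)] \cite[Thm.~7.7.1]{Tropp} Let $X_j$ be independent centered symmetric matrices with $\lambda_{\max}(X_j)\le\theta$ and $\sum_j\E X_j^2\preceq M$. Put $v=\nb M_2$. For $t\ge\sqrt v+\theta/3$,
\[
\Prob\Big(\lambda_{\max}\Big(\sum_jX_j\Big)\ge t\Big)\le\frac{4\tr M}{v}\exp\Big(\frac{-t^2/2}{v+\theta t/3}\Big).
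\]
\end{enumerate}

\section{Summary of existing algorithms and bounds}\label{sec:existing}

\subsection{Sampling and pivoting based skeleton selection}
With full access to $A$, on the order of $k/\eps$ columns are necessary and sufficient for \eqref{eq:goal} \cite{DV,BW}. Independent sampling by ridge leverage scores achieves it with $O(k\log k+k/\eps)$ columns \cite{CMM}. Pivoting methods \cite{SE,VM,DM,CK} work with a row space approximator, such as $X=\Gamma A$, in place of $A$. They keep at least $nk$ numbers.

\subsection{Skeleton selection in turnstile streams}
Random rescaling turns sampling from a stream into the search for large coordinates \cite{AKO,JST}. Building on this device, \cite{MRWZ} simulated adaptive sampling in one pass. That method returns $k$ noisy columns with squared error at most $16(k+1)!\,\Ec$, in space polynomial in $m$, $k$ and $\log n$.

The closest algorithm to ours is the leverage score sampler of \cite{MO}. It whitens a rescaled CountSketch after the pass, and draws about $c$ columns from $O(c\log^2n)$ linear combinations of the columns. Applying it to a row sketch with $O(k)$ rows (compare Lemma~\ref{lem:sample}) would take $O(k^2\log^2n/\bar\eps)$ measurements. So known tools already remove the polynomial dependence on $m$ and $n$. Our contribution is the optimal order. For $k\ge\log n$, it lowers the coefficient of $1/\bar\eps$ by a factor $\sqrt{k\log n}$.

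The saving comes from estimating norms of columns without recovering the columns. This idea is known in joint support recovery, where second moments identify a support larger than the number of measurements per vector \cite{RMT,FHJC}.

\subsection{Lower bounds}
In one pass, an explicit rank-$k$ approximation needs $\Omega((m+n)k/\eps)$ bits, and deciding whether the rank reaches $k$ needs $\Omega(k^2)$ bits \cite{CW}. Estimating the number $\Ec$ within a factor $1+\eps$ needs $\Omega(k^2/\eps^2)$ linear measurements \cite[Thm.~3.3]{LLW}. For vectors, $k$-sparse recovery in the Euclidean norm needs $\Omega(k\log(n/k)/\eps)$ measurements \cite{PW}. We know of no earlier sharp bound for the indices of a skeleton.

\section{A smaller sketch: thresholding after two-sided compression}\label{sec:upper}

Let $\kappa$ be a sufficiently large absolute constant, and set
\begin{equation}\label{eq:par}
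l=20k,\quad L=\log(1000n),\quad\Lambda=\sqrt l\,L^{3/2}+L^2,\quad
\tau=\bar\eps/\kappa,\quad b=\lceil\kappa(l+\Lambda/\tau)\rceil .
\end{equation}
For a matrix $Z$ with $d\ge2$ columns and a nonzero $\omega\in\R^d$, define
\[
\est(Z,\omega)=\frac{d\,\nb{Z\omega}^2-\nb\omega^2\nb Z_F^2}{(d-1)\nb\omega^4}.
\]
This compares the energy of $Z$ along $\omega$ with its average energy in the other directions.

\begin{algorithm}[ht]
\caption{One-pass skeleton selection by thresholding}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $A\in\R^{m\times n}$, rank $k$, accuracy $\eps$, and the parameters \eqref{eq:par}.
\ENSURE Column skeleton indices $J\subset[n]$.
\STATE Draw independent Gaussian matrices $\Gamma\in\R^{l\times m}$ and $\Omega_0,\Omega_1,\Omega_2\in\R^{n\times b}$, and independent $u_1,\dots,u_n$ uniform on $(0,1)$. Put $D=\diag(u_j^{-1/2})$ and $\omega_{i,j}=\Omega_i(j,:)^\top$.
\STATE In one pass, form $Z_0=\Gamma A\Omega_0$, $Z_1=\Gamma AD\Omega_1$ and $Z_2=\Gamma AD\Omega_2$.
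\STATE Compute the whitening matrix $T=\big((Z_0Z_0^\top/b)^\dagger\big)^{1/2}$.
\STATE Let $H=\{j:\est(TZ_1,\omega_{1,j})\ge L/2\}$. If $|H|>b/2$, return $\emptyset$.
\STATE Let the columns of $Q$ be an orthonormal basis for the null space of $\Omega_2(H,:)$.
\STATE Let $J=H\cup\{j\notin H:\est(TZ_2Q,Q^\top\omega_{2,j})\ge\tau/2\}$.
\STATE Return $J$ if $|J|\le10^4l/\tau$, and $\emptyset$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Skeleton selection from a small sketch]\label{thm:upper}
Algorithm~\ref{alg} takes $3lb=O(\Phi(k,\bar\eps,n))$ linear measurements and returns $O(k/\bar\eps)$ indices. For every $A\in\R^{m\times n}$, with probability at least $0.9$,
\[
\nb{A-CC^\dagger A}_F^2\le(1+\eps)\,\Ec
\qquad\text{and}\qquad
\nb{A-CC^\dagger A}_2^2\le3\Ec/k .
\]
If the algorithm is also applied to $A^\top$ during the same pass, the resulting row and column skeletons satisfy \eqref{eq:curgoal} with probability at least $0.8$.
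\end{theorem}

For instance, when $\eps$ is fixed and $k\ge\log^4n$, each sketch has size $O(k)\times O(k)$. The three sketches play different roles.
\begin{enumerate}
\item $Z_0$ whitens the row sketch $X=\Gamma A$, which is never stored. After whitening, the squared column norms of $X$ are comparable to its leverage scores.
\item $Z_1$ finds the few columns that the weights have made very large. They would drown out the others, so Line~5 removes their contribution exactly.
\item $Z_2$ finds the remaining columns above the threshold. The output then contains an independent leverage score sample of $X$.
\end{enumerate}
We first analyze the estimator, then the sample, and then combine the two.

\subsection{Estimating column norms below the noise level}
Define the norm $\psi(M)=\sqrt L\,\nb M_F+L\nb M_2$.

\begin{lemma}\label{lem:est}
Let $Y$ be a fixed matrix with at most $n$ columns $y_j$. Let $\Omega$ be a Gaussian matrix with $d\ge32L$ columns and with rows $\omega_j^\top$. With probability at least $0.99$, every $j$ satisfies
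\[
\big|\est(Y\Omega,\omega_j)-\nb{y_j}^2\big|\le\tfrac14\nb{y_j}^2+24\,\psi(YY^\top)/d .
\]
\end{lemma}

The natural estimate $Y\Omega\omega_j/\nb{\omega_j}^2$ of the vector $y_j$ has squared error about $\tr(YY^\top)/d$. The lemma replaces this trace by a Frobenius norm. For a whitened matrix with $l$ rows, that gains a factor $\sqrt l$, up to logarithms.

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Put $M=YY^\top$. Condition on $\omega_j$, and complete $\omega_j/\nb{\omega_j}$ to an orthonormal basis of $\R^d$. The matrix $Y\Omega$ maps this basis to
\[
\nb{\omega_j}y_j+g_1,\quad g_2,\quad\dots,\quad g_d,
\]
where the $g_i$ are independent $N(0,M_j)$ vectors and $M_j=M-y_jy_j^\top\preceq M$. Consequently
\begin{equation}\label{eq:esterr}
\est(Y\Omega,\omega_j)-\nb{y_j}^2=\frac{2y_j^\top g_1}{\nb{\omega_j}}
+\frac1{\nb{\omega_j}^2}\Big(\nb{g_1}^2-\frac1{d-1}\sum_{i\ge2}\nb{g_i}^2\Big).
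\end{equation}
By (F4) and the scalar Gaussian tail bound, each of the following four inequalities fails with probability at most $2e^{-L}$:
\begin{gather*}
\nb{\omega_j}^2\ge d/2,\qquad|y_j^\top g_1|\le\nb{y_j}\sqrt{2L\nb M_2},\\
\big|\nb{g_1}^2-\tr M_j\big|\le2\psi(M),\qquad
\Big|\frac1{d-1}\sum_{i\ge2}\nb{g_i}^2-\tr M_j\Big|\le2\psi(M).
\end{gather*}
When they all hold, the modulus of \eqref{eq:esterr} is at most
\[
4\nb{y_j}\sqrt{\psi(M)/d}+8\psi(M)/d\le\tfrac14\nb{y_j}^2+24\psi(M)/d.
\]
The total failure probability over all $j$ is at most $8ne^{-L}<0.01$.
\end{proof}

\subsection{Sampling by the leverage scores of a row sketch}
Let $x_j=\Gamma a_j$, and let $\ell_j=\nb{X^\dagger x_j}^2$ be the leverage scores of $X=\Gamma A$. The next lemma shows that $l=20k$ rows suffice for every $\eps$.

\begin{lemma}\label{lem:sample}
Let $J_0=\{j:u_j\le\ell_j/(2\tau)\}$. With probability at least $0.95$, every $J\supset J_0$ satisfies
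\[
\nb{A_k-CC^\dagger A_k}_F^2\le\eps\Ec
\qquad\text{and}\qquad
\nb{A-CC^\dagger A}_2^2\le3\Ec/k .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
We may assume $A\ne0$ and ignore zero columns. Put $\lambda=\Ec/k$ if $\Ec>0$. Otherwise let $4\lambda$ be the smallest nonzero $\sigma_i^2$. Define
\[
K=AA^\top+\lambda I,\qquad f_j=K^{-1/2}a_j,\qquad\rho_j=\nb{f_j}^2 .
\]
Since $\Ec\le k\lambda$, we have $\sum_j\rho_j=\sum_i\sigma_i^2/(\sigma_i^2+\lambda)\le2k$.

\emph{Step 1: comparison of $\ell_j$ with $\rho_j$.}
Split the SVD as $A=A'+A''$, where $A'$ holds the terms with $\sigma_i^2>\lambda$. Then $\operatorname{rank}A'\le2k$, $\nb{A''}_2^2\le\lambda$ and $\nb{A''}_F^2\le2k\lambda$. Let $\mathcal V_j$ be the span of $a_j$ and the range of $A'$, so that $\dim\mathcal V_j\le3k$. Let $\zeta_j\ge1$ be the least number such that
\[
l\,\nb z^2\le\zeta_j\nb{\Gamma z}^2\quad\text{for all }z\in\mathcal V_j .
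\]
By (F3), $\Prob(\zeta_j\ge4e^2t^2)\le t^{-10k}$ for $t\ge1$. Hence $\E\zeta_j\le40$ and $\Prob(\zeta_j>120)\le2^{-10k}$.

Put $\mathcal B=\{j:\zeta_j>120\}$, and let $v_j^\top$ be the rows of $V_k$. By (F2) and Markov's inequality, each of
\begin{equation}\label{eq:gamma}
\nb{\Gamma A''}_2\le200\sqrt{l\lambda},\qquad
\sum_{j\in\mathcal B}\rho_j\le\frac14,\qquad
\sum_j\zeta_j\nb{v_j}^2\le4000k
\end{equation}
fails with probability at most $0.01$. Fix a $\Gamma$ satisfying \eqref{eq:gamma}.

Let $y=X^\dagger x_j$ and $z=a_j-A'y\in\mathcal V_j$. From $Xy=x_j$ we get $\Gamma z=\Gamma A''y$, so $\nb z\le200\sqrt{\zeta_j\lambda\ell_j}$. It follows that
\begin{equation}\label{eq:dom}
\sqrt{\rho_j}=\nb{K^{-1/2}(A'y+z)}\le\nb y+\nb z/\sqrt\lambda\le201\sqrt{\zeta_j\ell_j}.
\end{equation}

Let $J_1$ and $J_2$ be independent sets, each containing every $j$ independently with probability $p_j=\min\{1,\ell_j/(4\tau)\}$. Their union contains $j$ with probability at most $\min\{1,\ell_j/(2\tau)\}$, so it can be coupled to lie in $J_0$. Both errors in the lemma decrease when columns are added. It therefore suffices to treat $J=J_1\cup J_2$.

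\emph{Step 2: the first sample.}
Put $\theta=480\cdot201^2\tau$. If $j\notin\mathcal B$ and $p_j<1$, then \eqref{eq:dom} gives $\rho_j/p_j\le\theta$. So for $j\notin\mathcal B$ the centered matrices
\[
X_j=(1-\mathbf 1_{j\in J_1}/p_j)\,f_jf_j^\top
\]
satisfy $\lambda_{\max}(X_j)\le\theta$ and $\E X_j^2\preceq\theta f_jf_j^\top$. Apply (F5) with $M=\theta(e_1e_1^\top+\sum_jf_jf_j^\top)$, for which $\theta\le\nb M_2\le2\theta$ and $\tr M\le(2k+1)\theta$. For large $\kappa$,
\[
\Prob\Big(\lambda_{\max}\Big(\sum_{j\notin\mathcal B}X_j\Big)\ge\frac12\Big)\le4(2k+1)e^{-1/(18\theta)}\le0.01 .
\]
Outside this event, the second bound in \eqref{eq:gamma} yields
\[
I-\lambda K^{-1}=\sum_jf_jf_j^\top\preceq\sum_{j\in J_1}\frac{f_jf_j^\top}{p_j}+\frac34I,
\qquad\text{that is,}\qquad
\frac14K\preceq\sum_{j\in J_1}\frac{a_ja_j^\top}{p_j}+\lambda I .
\]
Let $P$ project onto the orthogonal complement of the range of $A(:,J_1)$. Then $PKP\preceq4\lambda P$, whence
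\begin{equation}\label{eq:first}
\nb{PA}_2^2\le3\lambda,\qquad\nb{Pa_j}^2=\nb{PK^{1/2}f_j}^2\le4\lambda\rho_j .
\end{equation}
If $\Ec=0$, then $3\lambda$ is below every nonzero $\sigma_i^2$. So $A(:,J_1)$ spans the range of $A$, and the lemma follows. If $\Ec>0$, then \eqref{eq:first} proves the spectral bound.

\emph{Step 3: the second sample.}
The columns of $F=(I-P)AV_k+\sum_{j\in J_2}Pa_jv_j^\top/p_j$ lie in the range of $C$. Thus $\nb{A_k-CC^\dagger A_k}_F\le\nb{AV_k-F}_F$. Given $J_1$, the mean of $F$ is $AV_k$. By \eqref{eq:gamma}, \eqref{eq:dom} and \eqref{eq:first},
\[
\E\nb{AV_k-F}_F^2=\sum_j\Big(\frac1{p_j}-1\Big)\nb{Pa_j}^2\nb{v_j}^2
\lesssim\tau\lambda\sum_j\zeta_j\nb{v_j}^2\lesssim\tau\Ec .
\]
For large $\kappa$, Markov's inequality gives the Frobenius bound except with probability $0.01$. The five failure probabilities sum to $0.05$.
\end{proof}

Steps 2 and 3 follow the arguments for ridge leverage sampling \cite{CMM} and adaptive sampling \cite{DRVW}. Step 1 lets them run on a sketch whose height depends on neither $\eps$ nor $n$.

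\subsection{Recovering the sample from the sketches}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The counts follow from \eqref{eq:par} and Line~7. By Lemmas~\ref{lem:cur} and~\ref{lem:sample}, it remains to show that the output contains $J_0$ with probability at least $0.95$.

\emph{Whitening.}
Apply (F1) to the restriction of $\Omega_0^\top$ to the row space of $X$. With probability at least $0.99$, we obtain $\frac12XX^\top\preceq Z_0Z_0^\top/b\preceq2XX^\top$. Fix such $\Gamma$ and $\Omega_0$. Then
\[
TXX^\top T\preceq2I_l,\qquad\nb{Tx_j}^2\ge\ell_j/2,\qquad\sum_j\nb{Tx_j}^2\le2l .
\]
Let $Y=TXD$ have columns $y_j$, and put $w_j=\nb{y_j}^2=\nb{Tx_j}^2/u_j$. Then $TZ_i=Y\Omega_i$ for $i=1,2$, and $J_0\subset\{j:w_j\ge\tau\}$.

\emph{The weights.}
For $x>0$, the expected number of indices with $w_j\ge x$ is at most $2l/x$. So with probability at least $0.997$,
\begin{equation}\label{eq:counts}
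\max_jw_j\le2000l,\qquad\#\{j:w_j\ge L/5\}\le10^4l/L,\qquad\#\{j:w_j\ge\tau/5\}\le10^4l/\tau .
\end{equation}
Let $M_x=\sum_{j:w_j\le x}y_jy_j^\top$, and let $M_x'$ be the same sum restricted to $u_j\ge e^{-L}$. With probability at least $0.999$, no $u_j$ is below $e^{-L}$, and then $M_x=M'_x$ for all $x$. Integration gives $\E[u_j^{-1};u_j\ge e^{-L}]=L$ and $\E[w_j^2;w_j\le x]\le x\nb{Tx_j}^2$. Hence
\[
\E M_x'\preceq2LI_l,\qquad\E\nb{M_x'-\E M_x'}_F^2\le2lx .
\]
For each fixed $x$, Markov's inequality gives $\psi(M'_x)\le2\Lambda+2L\sqrt{2000lx}$ with probability at least $0.999$. Take $x=2000l$ and $x=L$. With probability at least $0.99$, we then have both \eqref{eq:counts} and
\begin{equation}\label{eq:psi}
\psi(YY^\top)\le2\Lambda+4000\,lL,\qquad\psi(M_L)\le92\Lambda .
\end{equation}
Fix such weights.

\emph{The two thresholds.}
We use the following elementary fact twice: if $|\hat w-w|\le(w+x)/4$, then
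\begin{equation}\label{eq:thr}
w\ge x\ \Longrightarrow\ \hat w\ge x/2\ \Longrightarrow\ w\ge x/5 .
\end{equation}
For large $\kappa$, \eqref{eq:psi} gives $24\psi(YY^\top)/b\le L/4$. By Lemma~\ref{lem:est} and \eqref{eq:thr}, with probability at least $0.99$,
\[
\{j:w_j\ge L\}\subset H\subset\{j:w_j\ge L/5\}.
\]
In particular $|H|\le b/2$.

The set $H$ is independent of $\Omega_2$. Condition on $H$ and on $\Omega_2(H,:)$. Then $\Omega_2(H^c,:)Q$ is a Gaussian matrix with $d\ge b/2$ columns, and
\[
TZ_2Q=Y(:,H^c)\,\Omega_2(H^c,:)Q,\qquad Y(:,H^c)Y(:,H^c)^\top\preceq M_L .
\]
By \eqref{eq:psi}, $24\psi(M_L)/d\le\tau/4$ for large $\kappa$. A second use of Lemma~\ref{lem:est} and \eqref{eq:thr} shows that, with probability at least $0.99$,
\[
J_0\subset\{j:w_j\ge\tau\}\subset J\subset\{j:w_j\ge\tau/5\}.
\]
By \eqref{eq:counts}, Line~7 returns $J$. The failure probabilities sum to $0.04$.
\end{proof}

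\section{A matching lower bound for all linear sketches}\label{sec:lower}

\begin{theorem}[The cost of naming a skeleton]\label{thm:lower}
There is an absolute constant $n_0$ with the following property. Let $m\ge n\ge n_0$ and $k/\eps\le n^{1/4}$. Then every $(k,\eps)$-accurate scheme with budget $c\le\sqrt n$ uses $s\gtrsim\Phi(k,\eps,n)$ measurements.
\end{theorem}

The error of a CUR decomposition is at least that of its column ID, so the bound also applies to the selection of CUR indices.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{thm:lower}, fix any budget between that of Algorithm~\ref{alg} and $\sqrt n$. If $\eps\le1/\log(ek)$ or $k\ge\log^4n$, the least number of measurements of a $(k,\eps)$-accurate scheme is $\Theta(\Phi(k,\eps,n))$. Otherwise it lies between constant multiples of $\Phi(k,\eps,n)$ and $\Phi(k,\eps,n)\log\log n$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor}]
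We compare $\Phi(k,\bar\eps,n)$ with $\Phi(k,\eps,n)$. They are equal if $\eps\le1/\log(ek)$. If $k\ge\log^4n$, their difference is at most $2k^{15/8}\log(ek)=O(k^2)$. Otherwise their ratio is at most $\log(ek)=O(\log\log n)$.
\end{proof}

The proof of Theorem~\ref{thm:lower} has three ingredients.
\begin{enumerate}
\item Fewer than $k^2$ measurements cannot notice one column that lies slightly outside a generic subspace of dimension $k-1$.
\item A large random matrix of rank about $k/2$ adds nothing to $\Ec$, but it masks any $k/2$ directions on which the sketch concentrates. The sketch must spread its attention over order $k$ directions in each column, which costs a factor $\sqrt k$.
\item The signal may sit in a few strong columns or in many weak ones. Covering all of these scales costs a factor $\log n$.
\end{enumerate}
Once the seed is fixed, we may replace the measurements by an orthonormal basis of their span. We do so from now on.

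\subsection{Exactly low-rank matrices}

\begin{lemma}\label{lem:k2}
Every $(k,\eps)$-accurate scheme with budget $c\le n/2$ uses $s\ge k^2$ measurements.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:k2}]
Suppose $s<k^2$. Fix the seed, and let $\mathcal M\subset\R^{m\times n}$ be the span of the measurement matrices. For $U\in\R^{m\times(k-1)}$ and $V\in\R^{n\times(k-1)}$, consider the map $(U,V)\mapsto\Sc(UV^\top)$. Its derivative fails to be onto exactly when some nonzero $M\in\mathcal M$ satisfies $U^\top M=0$ and $MV=0$. These critical points form an algebraic set, so they either have measure zero or fill the whole space.

Assume the latter. Draw independent Gaussian vectors $g_1,\dots,g_k\in\R^m$ and $h_1,\dots,h_k\in\R^n$. For each $(\alpha,\beta)\in[k]^2$, the subspace
\[
\{M\in\mathcal M:\ g_i^\top M=0\text{ for }i\ne\alpha,\ \ Mh_j=0\text{ for }j\ne\beta\}
\]
is nonzero and independent of $(g_\alpha,h_\beta)$. Almost surely it contains a matrix $M_{\alpha\beta}$ with $g_\alpha^\top M_{\alpha\beta}h_\beta=1$. Since $g_i^\top M_{\alpha\beta}h_j=0$ for all other pairs $(i,j)$, these $k^2$ matrices are linearly independent. This contradicts $s<k^2$.

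So the map is a submersion almost everywhere. For Gaussian $U$ and $V$, the vector $\Sc(UV^\top)$ therefore has a density. Now let
\[
A_\eta=UV^\top+\eta\,g\,e_{j_*}^\top,
\]
where $g$ is Gaussian, $j_*$ is uniform on $[n]$, and all variables are independent. For $\eta>0$, this matrix has $\Ec=0$, and almost surely column $j_*$ is outside the span of the others. Accuracy forces $\Prob(j_*\in J)\ge2/3$.

Translation is continuous in $L^1$. Hence, given the seed, $g$ and $j_*$, the law of $\Sc(A_\eta)$ tends in total variation to that of $\Sc(A_0)$ as $\eta\to0$. (This is trivial if $\mathcal M=0$.) The latter law does not depend on $j_*$. By dominated convergence, $\Prob(j_*\in J)$ tends to a limit that is at most $c/n\le1/2$, a contradiction.
\end{proof}

\subsection{Masked matrices at many scales}
Padding with zero rows, we may take $m=n$. Put $r=\lceil k/2\rceil$ and $q=k-r$. Call $\nu$ a \emph{scale} if it is a power of two in $[n^{1/20},n^{1/10}]$. For each scale, define
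\begin{equation}\label{eq:hard}
p=\frac{r\nu}{n},\qquad\gamma=\frac{192\,\eps}{rp},\qquad
A=G+\sqrt n\,UV^\top+\sqrt\gamma\,WZ^\top .
\end{equation}
Here $G\in\R^{n\times n}$, $U,V\in\R^{n\times q}$ and $W\in\R^{n\times r}$ are Gaussian. Row $j$ of $Z$ is $\delta_jz_j^\top$, with $z_j\sim N(0,I_r)$ and $\delta_j\sim\mathrm{Bernoulli}(p)$. All of these are independent. The three terms of $A$ are the noise, the mask and the signal. We call $j$ \emph{marked} if $\delta_j=1$.

\begin{lemma}\label{lem:need}
For $n\ge n_0$, with probability at least $0.9$, every $J$ with $|J|\le\sqrt n$ that satisfies \eqref{eq:goal} contains more than $r/2$ marked indices.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:need}]
The following hold with probability tending to one as $n\to\infty$, uniformly in the parameters:
\begin{gather*}
\nb G_2^2\le5n,\qquad\nb G_F^2\le2n^2,\qquad\sigma_{\min}(Z)^2\ge pn/4,\\
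\sigma_{\min}\big([G(:,J),U,W]\big)^2\ge n/4\quad\text{for all }|J|\le\sqrt n .
\end{gather*}
The first two follow from (F1) and (F4). For the third, Chebyshev's inequality gives at least $r\nu/2$ marked indices, and (F1) applies to those rows of $Z$. The last follows from (F1) with $t=\sqrt n/4$ and a union bound over at most $(n+1)^{\sqrt n}$ sets.

Suppose $|J|\le\sqrt n$ and $J$ has at most $r/2$ marked indices. Consider the span of the columns of $G(:,J)$ and $U$, together with the vectors $Wz_j$ for marked $j\in J$. It contains the range of $C$ and has dimension at most $\sqrt n+k$. Let $P$ project onto its orthogonal complement.

There are at least $r/2$ orthonormal vectors $x\in\R^r$ orthogonal to these $z_j$. By the last displayed event, each satisfies $\nb{PWx}^2\ge n/4$. So $F=\sqrt\gamma\,PWZ^\top$ satisfies
\[
\nb F_F^2\ge\gamma\cdot\frac{pn}4\cdot\frac{rn}8=6\eps n^2 .
\]
Since $\operatorname{rank}F\le r$, we have $2|\langle PG,F\rangle|\le2\sqrt r\,\nb G_2\nb F_F\le\frac12\nb F_F^2+2r\nb G_2^2$. Also $\nb{PG}_F^2\ge\nb G_F^2-(\sqrt n+k)\nb G_2^2$. Therefore
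\[
\nb{A-CC^\dagger A}_F^2\ge\nb{PG+F}_F^2\ge\nb G_F^2+3\eps n^2-5n(\sqrt n+3k)>(1+\eps)\nb G_F^2 .
\]
The last step uses $\eps\ge n^{-1/4}$ and $k\le n^{1/4}$. As $\Ec\le\nb G_F^2$, the goal \eqref{eq:goal} fails.
\end{proof}

\subsection{What the sketch sees behind the mask}
The next lemma measures the effect of the mask. The matrix $N$ in it is the residual of a regularized Nystr\"om approximation of $B^\top B$ with test matrix $U$. In effect, the mask acts as a randomized rangefinder on the measurements and removes their dominant directions.

\begin{lemma}\label{lem:mask}
Let $B$ be a fixed matrix with $n$ columns, let $t=\nb B_F^2$, and let $U\in\R^{n\times q}$ be Gaussian. Then $N=B^\top(I+nBUU^\top B^\top)^{-1}B$ satisfies $\tr N\le t$ and
\[
\E\nb N_F^2\le\frac{t\,(3t+1/n)}{q+1}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mask}]
Append one more Gaussian column to $U$, and define $N_i$ like $N$ using only the first $i$ columns. Thus $N_0=B^\top B$ and $N_q=N$. If $g$ is column $i+1$, the Sherman--Morrison formula gives
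\[
N_{i+1}=N_i-\frac{N_igg^\top N_i}{1/n+g^\top N_ig}.
\]
So the $N_i$ decrease in the semidefinite order, and $\tr N_i-\tr N_{i+1}=\xi/\eta$, where $\xi=g^\top N_i^2g$ and $\eta=1/n+g^\top N_ig$. Conditionally on $N_i$,
\[
\E\xi=\nb{N_i}_F^2,\qquad
\E[\xi\eta]=\nb{N_i}_F^2(1/n+\tr N_i)+2\tr N_i^3\le\nb{N_i}_F^2(3t+1/n).
\]
The Cauchy--Schwarz inequality $(\E\xi)^2\le\E[\xi/\eta]\,\E[\xi\eta]$ gives $\E[\xi/\eta]\ge\nb{N_i}_F^2/(3t+1/n)$. Summing over $i=0,\dots,q$, we obtain
\[
t\,(3t+1/n)\ge\sum_{i=0}^q\E\nb{N_i}_F^2\ge(q+1)\,\E\nb N_F^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put
\[
h=\tfrac15\log n,\qquad\beta_*=\max\{\sqrt h,\ h/\sqrt r\},\qquad s_*=r^{3/2}\beta_*/\eps .
\]
For large $n$, we have $1\le\beta_*\le h$ and $s_*\ge1$. The second term of \eqref{eq:Phi} is comparable to $s_*\log n$. By Lemma~\ref{lem:k2}, it suffices to prove $s\gtrsim s_*\log n$.

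Fix the seed, and write $\Sc(A)=\sum_jB_ja_j$ with $\sum_jB_jB_j^\top=I$. Set $t_j=\nb{B_j}_F^2$ and $x_j=nt_j/s_*$. These numbers do not depend on the scale, and
\begin{equation}\label{eq:budget}
\frac1n\sum_jx_j\le\frac s{s_*}.
\end{equation}

\emph{One column.}
Fix a scale $\nu$ and an index $j$. Condition on $U$, $W$, and all rows of $V$ and $Z$ other than row $j$. These are independent of $\delta_j$. Since $\Sc(G)$ is a standard Gaussian vector, $\Sc(A)$ is a known vector plus a centered Gaussian vector with covariance
\[
K_0=I+nB_jUU^\top B_j^\top\quad\text{if }\delta_j=0,\qquad
K_1=K_0+\gamma B_jWW^\top B_j^\top\quad\text{if }\delta_j=1 .
\]
Let $N=B_j^\top K_0^{-1}B_j$. Let $\beta_1,\dots,\beta_r\ge0$ be the eigenvalues of $\gamma W^\top NW$, and put $\beta=(\sum_i\beta_i^2)^{1/2}$. When $\delta_j=1$, the log-likelihood ratio of the second law to the first is distributed as
\[
\mathcal L=\frac12\sum_{i=1}^r\big(\beta_i\xi_i^2-\log(1+\beta_i)\big),\qquad\xi_i\text{ independent }N(0,1).
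\]
Its mean is at most $\min\{\beta^2/4,\sqrt r\beta/2\}$, and its variance is $\beta^2/2$. If $\beta\le\beta_*$, the mean is at most $h/2$, and Chebyshev's inequality gives
\[
\Prob(\mathcal L>h)\le2\beta^2/h^2\le2\beta^2/\beta_*^2 .
\]
The final bound holds trivially if $\beta>\beta_*$.

We now average over $W$ and $U$. By Lemma~\ref{lem:mask} and $q+1\ge r$,
\[
\E\beta^2=\gamma^2\,\E\big[r(r+1)\nb N_F^2+r(\tr N)^2\big]\le\gamma^2r\,(7t_j^2+2t_j/n).
\]
By \eqref{eq:hard}, $\gamma\sqrt r/\beta_*=192\,n/(\nu s_*)$. Hence $2\,\E\beta^2/\beta_*^2\le\kappa_0(x_j^2+x_j)/\nu^2$ with $\kappa_0=14\cdot192^2$. Splitting the event $\{j\in J\}$ according to whether the likelihood ratio exceeds $e^h$, we obtain
\begin{equation}\label{eq:one}
\Prob(j\in J\mid\delta_j=1)\le e^h\,\Prob(j\in J\mid\delta_j=0)
+\kappa_0\min\Big\{1,\frac{x_j^2+x_j}{\nu^2}\Big\}.
\end{equation}

\emph{One scale.}
Since $p\le1/2$, we have $\sum_j\Prob(j\in J\mid\delta_j=0)\le2\,\E|J|\le2\sqrt n$. Multiply \eqref{eq:one} by $p=r\nu/n$, sum over $j$, and average over the seed. This gives
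\[
\E\,\#\{\text{marked }j\in J\}\le2r\,n^{-1/5}
+\frac{\kappa_0r}{n}\,\E\sum_j\min\Big\{\nu,\frac{x_j^2+x_j}{\nu}\Big\}.
\]
By accuracy and Lemma~\ref{lem:need}, the left side is at least $(\frac23-\frac1{10})\frac r2>\frac r4$. So for large $n$, every scale satisfies
\begin{equation}\label{eq:scale}
\frac1n\,\E\sum_j\min\Big\{\nu,\frac{x_j^2+x_j}{\nu}\Big\}\ge\frac1{8\kappa_0}.
\end{equation}

\emph{All scales.}
For every $x\ge0$, summing geometric series over $\nu=1,2,4,\dots$ gives
\[
\sum_\nu\min\Big\{\nu,\frac{x^2+x}\nu\Big\}\le\sum_{\nu\le x}\nu+\sum_{\nu>x}\frac{x^2}\nu+\sum_\nu\frac x\nu\le6x .
\]
There are at least $\frac1{20}\log_2n-1$ scales. Adding \eqref{eq:scale} over them and using \eqref{eq:budget} yields $s/s_*\gtrsim\log n$, as required.
\end{proof}

Viewing orthonormal measurements of a planted signal as a Gaussian channel is an idea from sparse recovery \cite{PW}. The trace decrement in Lemma~\ref{lem:mask} resembles the analysis of randomly pivoted Cholesky \cite{CETW}. The mask is what separates skeleton selection from sparse recovery, and it accounts for the exponent $3/2$.

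\begin{remark}[Scope]
The results concern real measurements, not bits. In particular, Lemma~\ref{lem:k2} uses matrices with an arbitrarily small $k$-th singular value. The constants in Algorithm~\ref{alg} were chosen to shorten the proofs, and we have not tested the algorithm numerically. We do not know whether the factor $\log\log n$ in the last case of Corollary~\ref{cor} can be removed.
\end{remark}

\end{document}
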